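# ON THE NUMBER OF UNIT NEWTON STEPS FOR H-MATRIX PROBLEMS WITH SEPARABLE NONLINEARITIES AND TWO-SIDED BOUNDS

Claude

*Autonomous unpublished manuscript*

**1.** The classical Newton method takes every step with length one, and is usually trusted only near the solution. Žáčková (Dupačová) found an exception [17, Theorem 3]. If a function of one variable has a continuous, negative and concave second derivative on a compact interval, then the iterates, truncated at the end points, converge to its maximum point from any start. She also showed that Hájek's truncated method can fail in two variables. In her own method, based on the projected Newton direction, the step length is controlled and constraints are released one at a time.

We shall combine the projected direction with unit steps and truncation, exchange all the indicated constraints at once, and count the steps. The problem is to maximize

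$$f(\mathbf x)=\mathbf b^T\mathbf x-\tfrac12\mathbf x^T\mathbf A\mathbf x-\sum_{i=1}^m G_i(x_i)\quad\text{subject to}\quad l_i\le x_i\le u_i ,\tag{1}$$

where the $G_i$ are convex and the bounds may be infinite. Throughout, $\mathbf A$ is an H-matrix with positive diagonal, i.e., it becomes strictly diagonally dominant after a positive scaling of its columns. Every nonsingular M-matrix is of this kind.

Suppose that each $g_i=G_i'$ is piecewise continuously differentiable, concave to the left of some point and convex to the right of it. This covers Žáčková's functions, as well as $t^3$, $e^t$, $\sinh t$ and two-sided penalties. Our main result is that, from any start, the error is at most $\varepsilon$ after

$$m\Big(9\log_2\Big(1+\frac{4\Lambda R}{\mu\varepsilon}\Big)+6\Big)$$

steps. Here $\mu$ is the margin of diagonal dominance, $R$ bounds the distance of the iterates from the solution, and $\Lambda$ bounds the slopes of the $g_i$ within that distance. For piecewise linear $g_i$ of this shape, the exact solution is found by solving at most $K+1$ linear systems, where $K$ is the total number of breakpoints and finite bounds. A quadratic problem with two-sided bounds thus needs at most $2m+1$ systems, whatever its condition number. The first bound is attained up to a constant factor, and the other two exactly.

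The closest earlier results rest on monotonicity of the iterates. For an M-matrix and convex $g_i$, monotone convergence goes back to Baluev, see [12, Sect. 13.3]. Polynomial bounds for monotone Newton sequences were obtained in [15] for one variable and in [8] for probabilistic polynomial systems. For quadratic problems our method is a form of the primal-dual active set method. With an M-matrix and one-sided bounds it converges [1], [9], in a number of steps linear in $m$ [10], [3]. Other sufficient conditions are given in [9], [11], and in general the method can cycle [2].

A second bound or a point of inflection destroys monotonicity. The usual remedies are nested iterations [3], [5] and damping [4]. Quadratic problems of our class can also be solved by parametric pivoting in polynomial time [13], [14]. Our concern is that the plain Newton iteration needs none of these devices. The proof shows that at every step some variable is in one of its states for the last time. Counting permanent eliminations is familiar from policy iteration [16]. Here they are found by comparing the largest and the smallest future values of each variable.

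The method is defined in Section 2 and the lemmas are proved in Section 3. Section 4 gives the exact condition for convergence and treats piecewise linear functions. The main theorem is in Section 5. Section 6 deals with the parameter of the primal-dual active set method, and Section 7 contains lower bounds and counter-examples. All computations are supposed to be exact.

**2.** Let $-\infty\le l_i<u_i\le\infty$, let $I_i$ be the set of real $t$ with $l_i\le t\le u_i$, and put $\mathscr X=I_1\times\dots\times I_m$.

(A) There are $\mu>0$ and $v_1,\dots,v_m>0$ such that
$$a_{ii}v_i-\sum_{h\ne i}|a_{ih}|v_h\ge\mu v_i,\qquad i=1,\dots,m.$$

(B) Each $g_i$ is continuous and nondecreasing on $I_i$. Finitely many breakpoints divide $I_i$ into pieces, on the closure of each of which $g_i$ is continuously differentiable.

We use the norm $\|\mathbf x\|=\max_i|x_i|/v_i$. Each breakpoint is assigned to one of its two pieces, and $d_i(t)$ denotes the derivative of $g_i$ on the piece containing $t$.

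We do not need $\mathbf A$ to be symmetric. By the solution we mean the point $\mathbf x^*\in\mathscr X$ for which $\mathbf r^*=\mathbf b-\mathbf A\mathbf x^*$ satisfies

$$r_i^*\ge g_i(x_i^*)\ \text{ if }x_i^*>l_i,\qquad r_i^*\le g_i(x_i^*)\ \text{ if }x_i^*<u_i.\tag{2}$$

For symmetric $\mathbf A$, which is positive definite by (A), these are the optimality conditions of (1). The solution exists and is unique. Indeed, the $i$-th condition determines $x_i$ as a function of $b_i-\sum_{h\ne i}a_{ih}x_h$ with Lipschitz constant $1/a_{ii}$. By (A), these functions define a contraction of $\mathscr X$.

At step $n=0,1,\dots$ we have a point $\mathbf x_n\in\mathscr X$, and each variable has a *status*: free, fixed at $l_i$, or fixed at $u_i$. A fixed variable equals the corresponding bound. The start is otherwise arbitrary. Compute $\mathbf y_n,\mathbf r_n$ from

$$\begin{aligned}\mathbf A\mathbf y_n+\mathbf r_n&=\mathbf b,\\ y_{n,i}&=x_{n,i}&&\text{for fixed }i,\\ r_{n,i}&=g_i(x_{n,i})+d_i(x_{n,i})(y_{n,i}-x_{n,i})&&\text{for free }i.\end{aligned}\tag{3}$$

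This system is nonsingular, since (A) is preserved by adding a nonnegative diagonal matrix and by taking principal submatrices. Then proceed as follows.

a) Let $x_{n+1,i}$ be the point of $I_i$ nearest to $y_{n,i}$.

b) A free variable becomes fixed at $u_i$ if $y_{n,i}>u_i$, and at $l_i$ if $y_{n,i}<l_i$.

c) A variable fixed at $u_i$ becomes free if $r_{n,i}<g_i(u_i)$. One fixed at $l_i$ becomes free if $r_{n,i}>g_i(l_i)$.

No other status changes. Clearly $\|\mathbf x_{n+1}-\mathbf x^*\|\le\|\mathbf y_n-\mathbf x^*\|$, so it is enough to estimate the latter.

For problem (1), $\mathbf y_n-\mathbf x_n$ is the Newton direction projected, in the metric of the Hessian, onto the subspace of the free variables. For $m=1$ and a free start we get the sequence of [17, Theorem 3], apart from repeated terms at the end points.

Two conditions on the shape of the $g_i$ will be used.

(C) For every $i$ and all $s<t$ in $I_i$,
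$$g_i(t)-g_i(s)\le(t-s)\big(d_i(s)+d_i(t)\big).$$

(D) For every $i$ there is $c_i\in[-\infty,\infty]$ such that $g_i$ is concave to the left of $c_i$ and convex to the right of it.

Condition (D) implies (C), because the slope between $s$ and $t$ is then at most $\max(d_i(s),d_i(t))$. If $g_i'$ is convex, as in [17], then (D) holds.

**3.** Assume (A) and (B). For integers $0\le k\le n$, consider the *window* $W=\{k,\dots,n,*\}$, where $\mathbf y_*=\mathbf x^*$ and $\mathbf r_*=\mathbf r^*$. Put

$$\overline y_i=\max_{j\in W}y_{j,i},\qquad \underline y_i=\min_{j\in W}y_{j,i},\qquad w_i=\overline y_i-\underline y_i .$$

Call $i$ a *leading* variable of the window if $w_i/v_i=\|\mathbf w\|$. Note that $\|\mathbf y_n-\mathbf x^*\|\le\|\mathbf w\|$. We say that something which holds at step $k$ *recurs* if it also holds at one of the steps $k+1,\dots,n+1$.

**Lemma 1.** *If $i$ is leading, then for all $j,j'\in W$*

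$$|a_{ii}(y_{j,i}-y_{j',i})+r_{j,i}-r_{j',i}|\le(a_{ii}-\mu)w_i.\tag{4}$$

*In particular, if $y_{j,i}=\overline y_i$ and $y_{j',i}=\underline y_i$, then*

$$r_{j',i}-r_{j,i}\ge\mu w_i.\tag{5}$$

Proof. The left side of (4) equals $|\sum_{h\ne i}a_{ih}(y_{j,h}-y_{j',h})|$. This is at most $\|\mathbf w\|\sum_{h\ne i}|a_{ih}|v_h\le(a_{ii}-\mu)w_i$. Inequality (5) follows at once. ∎

When one variable is considered, we omit its index $i$ and write

$$\xi=x_i^*,\qquad J=I\cap[\underline y,\overline y],\qquad T_t(y)=g(t)+d(t)(y-t).$$

The interval $J$ is the convex hull of $\xi,x_{k+1},\dots,x_{n+1}$. It need not contain $x_k$. Under (C),

$$T_t(\overline y)\ge T_s(\underline y)\qquad\text{for all }s,t\in J.\tag{6}$$

Indeed, if $s\le t$, then $T_t(\overline y)\ge g(t)\ge g(s)\ge T_s(\underline y)$. If $t<s$, then $T_t(\overline y)\ge T_t(s)\ge T_s(t)\ge T_s(\underline y)$, the middle inequality being (C).

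Inequalities (5) and (6) point in opposite directions. The next lemma shows that only the first step of the window can reconcile them.

**Lemma 2.** *For a variable with $\overline y>\underline y$, at least one of the following holds.*

(i) *There are $j\in W$ and $t\in J$ with $y_j=\overline y$ and $r_j\ge T_t(\overline y)$.*

(ii) *The variable is free at step $k$ and $y_k=\overline y$, so that $r_k=T_{x_k}(\overline y)$.*

(iii) *Its status at step $k$ does not recur, and $\overline y\in\{y_k,\xi\}$.*

*The same is true for $\underline y$, with the inequality in* (i) *reversed.*

Proof. If the variable is free at a step $j\in W$ with $y_j=\overline y$, then (ii) holds for $j=k$ and (i) holds for $j>k$. Suppose that there is no such step.

Let $\overline y>l$, and take $j\in W$ with $y_j=\overline y$. If $j=*$, then (2) gives (i) with $t=\xi$. Otherwise the variable is fixed at $u=\overline y$ at step $j$. Suppose it is fixed at $u$ at some step $p+1$ with $k\le p\le n$. Since $y_p\le u$, it was already fixed at $u$ at step $p$, and $r_p\ge g(u)$. This is (i) with $t=u$. If there is no such $p$, then $j=k$ and (iii) holds.

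Let $\overline y=l$. Then $\xi=l$ and $\underline y<l$, so the variable is free at one of the steps $k,\dots,n$. Suppose it is free at some step $p+1$ with $k\le p\le n$. It was not free at step $p$, for that would force $y_p=l=\overline y$. Nor was it fixed at $u>\overline y$. Hence it was fixed at $l$ with $r_p>g(l)$, which is (i) with $t=l$. If there is no such $p$, then (iii) holds.

The assertion for $\underline y$ follows by reflection, replacing $y$, $r$, $g(t)$ by $-y$, $-r$, $-g(-t)$. ∎

**Lemma 3.** *Let* (C) *hold, and let $\omega_i$ be the diameter of the set $\{r_{0,i},\,r_i^*,\,g_i(x_{1,i}),\,g_i(x_i^*)\}$. Then $\|\mathbf y_n-\mathbf x^*\|\le\|\boldsymbol\omega\|/\mu$ for all $n$.*

Proof. Take $k=0$ and a leading variable. We may suppose $w>0$. By (5) and (6), alternative (i) cannot hold for both $\overline y$ and $\underline y$. By symmetry, let it fail for $\overline y$. Then $\overline y=y_j$ for some $j\in\{0,*\}$, and the right end of $J$ is $x_1$ or $\xi$.

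If (i) fails for $\underline y$ too, then $\underline y=y_{j'}$ with $j'\in\{0,*\}$. Otherwise $\underline y=y_{j'}$ with
$$r_{j'}\le T_s(\underline y)\le g(s)\le\max(g(x_1),g(\xi))$$
for some $s\in J$. In both cases (5) gives $\mu w\le\omega$. ∎

By a *labelling* of a variable we mean an assignment of labels to the steps such that equal labels imply equal status.

**Lemma 4.** *Let $\varepsilon\ge0$. Suppose that each variable $i$ has a labelling with at most $K_i+1$ labels and the following property. In any window in which $w_i>0$ and its label at step $k$ recurs, there are $j,j'\in W$ with*

$$y_{j,i}=\overline y_i,\qquad y_{j',i}=\underline y_i,\qquad r_{j',i}-r_{j,i}\le\mu\varepsilon v_i.\tag{7}$$

*Then $\|\mathbf y_n-\mathbf x^*\|\le\varepsilon$ for all $n\ge K_1+\dots+K_m$.*

Proof. Let $\|\mathbf y_n-\mathbf x^*\|>\varepsilon$. For each $k=0,\dots,n$, choose a leading variable $i$ of the window $\{k,\dots,n,*\}$. It has $w_i>\varepsilon v_i$. By (5) and (7), its label at step $k$ is not used again up to step $n+1$.

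Different values of $k$ therefore give different pairs of a variable and a label. Moreover, the label which a variable has at step $n+1$ appears in none of its pairs. Hence $n+1\le\sum K_i$. ∎

**4.** We first determine the nonlinearities for which the method always converges. As in Coppel's theorem on mappings of an interval [6], the only obstacle is a cycle of length two in one variable.

**Theorem 1.** *Under* (A), (B), (C), *the sequence $\mathbf x_n$ converges to $\mathbf x^*$ from every start. Conversely, if a function $g$ satisfies* (B) *but not* (C), *then the method has a cycle of length two for some one-dimensional problem with this $g$ and $a_{11}>0$.*

Proof. Let $\varepsilon>0$, consider one variable, and put $\delta=\mu\varepsilon v/2$. By Lemma 3, a compact interval $Y$ contains $\xi$ and all the $x_n$ and $y_n$. By uniform continuity on each piece, $Y\cap I$ can be divided into finitely many cells such that $|T_t-T_{t'}|\le\delta$ on $Y$ whenever $t,t'$ lie in one cell. Label a step by the cell of $x_n$ if the variable is free, and by its status otherwise.

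If the label at step $k$ recurs, alternative (iii) of Lemma 2 is excluded. In alternative (ii), the cell of $x_k$ meets $J$. So in any case there are $j,j'\in W$ and $s,t\in J$ with

$$y_j=\overline y,\quad r_j\ge T_t(\overline y)-\delta,\qquad y_{j'}=\underline y,\quad r_{j'}\le T_s(\underline y)+\delta.$$

Now (6) gives (7), and Lemma 4 applies.

If (C) fails for $s<t$, then $a_{11}=(T_t(s)-T_s(t))/(t-s)$ is positive. Put $b=a_{11}t+T_s(t)=a_{11}s+T_t(s)$. From a free start, the method takes $s$ to $t$ and $t$ to $s$. ∎

**Theorem 2.** *Let* (A), (B), (C) *hold and let all the $g_i$ be piecewise linear. Let $K$ be the total number of their breakpoints and of the finite bounds. Then, from every start, $\mathbf y_n=\mathbf x^*$ for all $n\ge K$.*

Proof. In the preceding proof take the linear pieces as cells, and $\varepsilon=\delta=0$. The number of labels of a variable exceeds the number of its breakpoints and finite bounds by one. ∎

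Thus a nondecreasing piecewise linear function either admits a cycle in one variable, or gives termination in a number of steps linear in $m$ for all matrices satisfying (A).

**5.** For curved $g_i$, the number of cells used for Theorem 1 grows rapidly as $\varepsilon$ decreases. Under (D), logarithmically many cells are enough, although the tangents within a cell are then far apart.

**Theorem 3.** *Let* (A), (B), (D) *hold and let the start be arbitrary. Let $R,\Lambda>0$ be such that $\|\mathbf x_n-\mathbf x^*\|\le R$ for all $n$, and $d_i(t)\le\Lambda$ for all $t\in I_i$ with $|t-x_i^*|\le Rv_i$. Then, for every $\varepsilon>0$,*

$$\|\mathbf y_n-\mathbf x^*\|\le\varepsilon\qquad\text{for all}\quad n\ge m\Big(9\log_2\Big(1+\frac{4\Lambda R}{\mu\varepsilon}\Big)+6\Big).\tag{8}$$

*One can always take for $R$ any positive number not less than $\max(\|\mathbf x_0-\mathbf x^*\|,\|\boldsymbol\omega\|/\mu)$. If $\mathscr X$ is bounded, its diameter can be taken.*

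Proof. The last two assertions follow from Lemma 3 and from $\mathbf x_n\in\mathscr X$. The proof of (8) has three parts. Consider one variable and put

$$\rho=Rv,\qquad\delta=\mu\varepsilon v/4,\qquad N=\lfloor\log_2(1+\Lambda\rho/\delta)\rfloor,\qquad S=I\cap[\xi-\rho,\xi+\rho].$$

For every window, $J\subset S$. Replacing $c$ by the nearest point of $S$ preserves (D) on $S$, so let $c\in S$.

(i) We define the labels. Let $h(t)$ be the distance of $g(t)$ from the segment with ends $g(\xi)$, $g(c)$. On $S$, the three functions

$$\Lambda|t-\xi|,\qquad\rho\,d(t),\qquad h(t)\tag{9}$$

take values in $[0,\Lambda\rho]$. The set $S\setminus\{\xi,c\}$ consists of at most three intervals, and on each of them all three functions are monotone.

Put two points in one cell if they belong to the same one of these intervals and, for each function $\varphi$ in (9), have the same value of $\lfloor\log_2(1+\varphi/\delta)\rfloor$. Each of these three integers changes at most $N$ times along an interval, so an interval contains at most $3N+1$ cells. The points $\xi$ and $c$ are cells by themselves. With the two fixed statuses we have at most $9N+7$ labels. For $t,t'$ in one cell,

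$$\varphi(t)\le2\varphi(t')+\delta\qquad\text{for each }\varphi\text{ in (9)}.\tag{10}$$

(ii) Fix a window, and let $e$ be the point of $J$ nearest to $c$. It lies between $\xi$ and $c$. We shall prove that

$$T_t(\overline y)\ge g(e)-2\delta\tag{11}$$

whenever the cell of $t$ contains a point $t'\in J$. Observe first that, by concavity,

$$t<e\le c\quad\text{implies}\quad g(e)\le T_t(e)\le T_t(\overline y).\tag{12}$$

There are three cases.

*Case 1: $t\in J$.* If $t\ge e$, then $T_t(\overline y)\ge g(t)\ge g(e)$. If $t<e$, then $e\le c$ and (12) applies.

In the other two cases $t\ne t'$, so $t$ and $t'$ lie strictly on the same side of $\xi$, and also of $c$.

*Case 2: $t$ lies to the right of $J$.* Then $\overline y$ is the right end of $J$ and $\xi<t'\le\overline y<t$. If $t<c$, concavity gives $T_t(\overline y)\ge g(\overline y)\ge g(e)$.

If $t>c$, put $c'=\max(\xi,c)$, so that $e\le c'<t'$. By (10), the inequality $t-t'\le\rho$ and convexity,

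$$d(t)(t-\overline y)\le d(t)(t-t')\le2d(t')(t-t')+\delta\le2\big(g(t)-g(t')\big)+\delta.$$

To the right of $c'$ we have $h=g-g(c')$. Using (10) for $h$, we obtain

$$T_t(\overline y)\ge2g(t')-g(t)-\delta=g(c')+2h(t')-h(t)-\delta\ge g(e)-2\delta.$$

*Case 3: $t$ lies to the left of $J$.* Then $t<t'<\xi$. If $t<c$, then $t'<c$, hence $t<e\le c$ and (12) applies.

If $t>c$, then $e$ is the left end of $J$, so $e\le t'$. For the first function in (9), inequality (10) reads $2(t'-t)\le\xi-t+\delta/\Lambda$. By convexity, and by (10) for the second function,

$$g(t')-g(t)\le d(t')(t'-t)\le\tfrac12d(t')(\xi-t)+\tfrac12\delta\le d(t)(\xi-t)+\delta.$$

Hence $g(e)\le g(t')\le T_t(\xi)+\delta\le T_t(\overline y)+\delta$.

This proves (11). Reflection preserves (D) and the construction of the cells. Therefore, under the same hypothesis on $t$,

$$T_t(\underline y)\le g(e)+2\delta.\tag{13}$$

(iii) Suppose that $w>0$ and the label at step $k$ recurs. Then the third alternative of Lemma 2 is excluded. In each of the other two, there is $j\in W$ with $y_j=\overline y$ and $r_j\ge T_t(\overline y)$, where the cell of $t$ meets $J$. By (11), $r_j\ge g(e)-2\delta$. In the same way, (13) gives $j'\in W$ with $y_{j'}=\underline y$ and $r_{j'}\le g(e)+2\delta$.

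Thus $r_{j'}-r_j\le4\delta=\mu\varepsilon v$, which is (7). Lemma 4 with $K_i=9N+6$ proves (8). ∎

The cells depend on the unknown solution, but they occur only in the proof. The method itself uses none of $\mu,v_i,c_i,R,\Lambda$.

The theorems also apply to some problems with general linear constraints. Let the objective be $\mathbf b^T\mathbf x-\frac12\mathbf x^T\mathbf F\mathbf x-\sum G_i((\mathbf C\mathbf x)_i)$ and the constraints $\mathbf l\le\mathbf C\mathbf x\le\mathbf u$, where $\mathbf F$ is symmetric positive definite and $\mathbf C$ has independent rows. Eliminating $\mathbf x$ from $\mathbf F\mathbf x+\mathbf C^T\mathbf r=\mathbf b$ gives our problem in the variables $\mathbf C\mathbf x$. Assumption (A) is then required of $\mathbf A=(\mathbf C\mathbf F^{-1}\mathbf C^T)^{-1}$.

**6.** Let all $g_i=0$. The primal-dual active set method is usually stated with parameters $\gamma_i>0$. After (3) is solved, variable $i$ is

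$$\text{fixed at }u_i\ \text{ if }\ y_{n,i}+r_{n,i}/\gamma_i>u_i,\qquad\text{fixed at }l_i\ \text{ if }\ y_{n,i}+r_{n,i}/\gamma_i<l_i,\tag{14}$$

and is free otherwise. A variable can now jump from one bound to the other. Such jumps are known to make the choice of the parameter delicate, see e.g. [7, Appendix B]. The following theorem gives a safe range, and Example 2 shows that it cannot be enlarged by any constant factor.

**Theorem 4.** *Let* (A) *hold, let all $g_i=0$, and let $K\le2m$ be the number of finite bounds. If $\gamma_i\ge a_{ii}$ for all $i$, then the method* (3), (14) *gives $\mathbf y_n=\mathbf x^*$ for all $n\ge K$, from every start.*

Proof. Let $\mathbf y_n\ne\mathbf x^*$, and take a leading variable of the window $\{k,\dots,n,*\}$. By the count in Lemma 4, it is enough to show that its status at step $k$ does not recur. Suppose that it does. Then every status which it has at the steps $k,\dots,n$ occurs at some step $p+1$ with $k\le p\le n$.

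Put $z_j=y_j+r_j/a_{ii}$. We claim that $\max_W z_j\ge\overline y$.

Let $\overline y>l$ and $y_j=\overline y$. If $j=*$, or if the variable is free at step $j$, then $r_j\ge0$ and $z_j\ge\overline y$. Otherwise $\overline y=u$, and the variable is fixed at $u$ at some step $p+1$. Since $y_p\le u<y_p+r_p/\gamma$, we have $r_p>0$, and hence $z_p\ge y_p+r_p/\gamma>u$.

Let $\overline y=l$. Then $\underline y<l$, so the variable is free at some step $p+1$. Since $y_p\le l\le y_p+r_p/\gamma$, we have $r_p\ge0$ and $z_p\ge l$.

This proves the claim. By reflection, $\min_W z_j\le\underline y$. Two of the numbers $a_{ii}z_j$ therefore differ by at least $a_{ii}w$, contrary to (4). ∎

In particular, let $\mathbf A=\mathbf E-\beta\mathbf P$, with $\mathbf E$ the unit matrix, $\mathbf P$ stochastic and $0\le\beta<1$. For $\gamma_i=1$, rule (14) is the policy iteration for a zero-sum stopping game in which both players revise their stopping sets simultaneously. It finds the value after at most $2m$ revisions, independently of $\beta$.

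**7.** We now show that the bounds cannot be improved.

**Theorem 5.** *For all integers $m,L\ge1$ there are a start and an unconstrained problem satisfying* (A), (B), (D), *with convex piecewise linear $g_i$, such that*

$$K=m(L+1),\qquad\mu=\frac1{2m},\qquad R=1,\qquad\Lambda=36m^2(L+1)2^L,$$

*and $\|\mathbf y_n-\mathbf x^*\|>\frac14$ for all $n<K$.*

So Theorem 2 is exact. For $L\ge\log_2m$ and $\varepsilon=\frac14$, the bound in (8) is $O(mL)$, and is thus attained up to an absolute constant factor.

Proof. Put $\eta=1/(6m)$, $\lambda=1/\eta$, $s=\eta/(L+1)$ and $b_i=1-3(i-1)\eta$. Consider the equations

$$x_i+x_{i-1}+g_i(x_i)=b_i,\qquad i=1,\dots,m,$$

with the second term absent for $i=1$. Assumption (A) holds with $v_i=1+i/m$ and $\mu=1/(2m)$.

For a given $i$, put $t_p=b_i-2\eta+ps$, $p=0,\dots,L$. Then $t_0\ge\frac12+\eta$ and $t_L<b_i-\eta$. Let $g_i=0$ on $(-\infty,0]$. Give it slope $\lambda$ on $[0,t_1]$, and slope $\Lambda_p=2^p\lambda/s$ on the piece beginning at $t_p$, $p=1,\dots,L$. Start from $\mathbf x_0=(-\eta,\eta,\dots,\eta)$.

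Write $z=b_i-y_{n,i-1}$, with $z=1$ for $i=1$. The step of variable $i$ is described by three rules.

1. If $x_{n,i}<0$, then $y_{n,i}=z$.
2. If $0<x_{n,i}<t_1$, then $y_{n,i}=z/(1+\lambda)$. This lies in $(0,\eta)$ when $0<z\le1$.
3. If $x_{n,i}$ lies inside the piece beginning at $t_p$, $p\ge1$, and $0<z\le1$, then $t_{p-1}<y_{n,i}<t_p$.

The first two are immediate. For the third, note that

$$t_p-y_{n,i}=\frac{t_p+g_i(t_p)-z}{1+\Lambda_p},\qquad g_i(t_p)=\lambda t_1+(2^p-2)\lambda.$$

The numerator is positive and less than $2^p\lambda=s\Lambda_p$.

Put $k_i=(i-1)(L+1)$. We prove by induction on $i$ that

$$y_{n,i}\in\begin{cases}[-3\eta,\eta]&\text{for }n<k_i,\\ (b_i-2\eta,\,b_i]&\text{for }k_i\le n<k_{i+1},\\ (0,\eta)&\text{for }n\ge k_{i+1}.\end{cases}\tag{15}$$

For $i=1$ we have $y_{0,1}=1>t_L$. Rule 3 then applies $L$ times, and rule 2 ever after.

Let $i>1$. By (15) for $i-1$, we have $-3\eta\le z<0$ for $k_{i-1}\le n<k_i$, and $0<z\le1$ at all other steps. Hence $y_{n,i}\in(0,\eta)$ for $n<k_{i-1}$, and $y_{n,i}\in[-3\eta,0)$ for $k_{i-1}\le n<k_i$. At step $k_i$, rule 1 gives $y_{n,i}\in(b_i-\eta,b_i)$, which is beyond $t_L$. Again rule 3 applies $L$ times, and rule 2 ever after. This proves (15).

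By Theorem 2, $\mathbf x^*=\mathbf y_K\in(0,\eta)^m$, so $R=1$ is admissible. For each $n<K$, some component of $\mathbf y_n$ exceeds $\frac12+\eta$. Since $v_i\le2$, the theorem follows. ∎

**Example 1.** The bound $2m$ for quadratic problems is attained by the method of Section 2. Let $g_i=0$, $b_i=-1$ and $I_i=[0,\frac12]$. Put $a_{ih}=2^{i-h}$ for $h\le i$ and $a_{ih}=0$ for $h>i$. Then (A) holds with rapidly increasing $v_i$, and $\mathbf x^*=\mathbf 0$. Start with all variables fixed at $\frac12$.

Suppose that at step $2p$ the first $p$ variables are fixed at $0$ and the others at $\frac12$. All $r_i$ are negative, so exactly the latter are released. The next step gives
$$\mathbf y_{2p+1}=(0,\dots,0,-1,1,\dots,1),$$
with $p$ zeros, and the same situation arises with $p+1$. The solution first appears as $\mathbf y_{2m}$. The last variable leaves its upper bound $m$ times, so zigzagging does occur within the limit set by Theorem 2.

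The matrices in Theorem 5 and Example 1 are triangular, but the same numbers of steps are needed for maximization problems (1). Put $a_{hi}=\zeta^{i-h}a_{ih}$ for $h<i$. All comparisons which determine the pieces and statuses above are strict. Hence for small $\zeta>0$ their outcomes are unchanged, and the constants change arbitrarily little. The scaling $x_i=\zeta^{-i/2}x_i'$, $r_i=\zeta^{-i/2}r_i'$ now makes the matrix symmetric. It preserves the method, the slopes and, with the $v_i$ scaled accordingly, the norm.

**Example 2.** Let $g_1=g_2=0$, $\mathbf b=\mathbf 0$, $\mathscr X=[-1,1]^2$, and

$$\mathbf A=\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix},\qquad\gamma_1=\gamma_2=\gamma<1,\qquad\max(0,2\gamma-1)<\theta<1.$$

With both variables fixed and $\mathbf y=(1,-1)$, we get $\mathbf r=-(1+\theta)\mathbf y$. Rule (14) sends each variable to its opposite bound, and the method cycles.

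**Example 3** (Ben Gharbia and Gilbert [2]). Let $m=3$, $g_i=0$, $b_i=-1$, $I_i=[0,\infty)$, and $(\mathbf A\mathbf x)_i=x_i+\alpha x_{i-1}$, with indices modulo 3. Assumption (A) holds for $0\le\alpha<1$. If $\alpha>1$ and only variable $i$ is free, then $y_i=-1$, $r_{i+1}=\alpha-1>0$ and $r_{i+2}=-1$. At the next step only variable $i+1$ is free, so the method cycles. For $1<\alpha<2$ the symmetric part of $\mathbf A$ is positive definite, so this property cannot replace (A).

The functions in Theorem 5 have very abrupt changes of slope. We have not settled whether the factor $m$ in (8) can be replaced by a power of the logarithm for a fixed function of polynomial growth, such as $g_i(t)=t^3$.

## Summary

Newton's method with unit steps, truncation and simultaneous exchange of active bounds is studied for problems in $m$ variables whose linear part is an H-matrix with positive diagonal and whose nonlinearity is separable, nondecreasing and piecewise continuously differentiable. If the nonlinearities are concave and then convex, the accuracy $\varepsilon$ is reached from any start in $O(m\log(2+\Lambda R/(\mu\varepsilon)))$ steps. Here $\mu$ is the margin of diagonal dominance, $R$ bounds the distance of the iterates from the solution, and $\Lambda$ bounds the slopes within that distance. If they are also piecewise linear, with $K$ breakpoints and finite bounds in all, then $K+1$ linear systems give the exact solution. In particular, $2m+1$ systems suffice for quadratic problems with two-sided bounds. Examples attain the first bound up to a constant factor and the others exactly.
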